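# Separated Latent MDPs: Square-Root Regret without Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent Markov decision process (LMDP), each episode takes place in one of $M$ unknown MDPs, and the agent is not told which. Kwon, Efroni, Caramanis and Mannor obtained $\sqrt K$ regret over $K$ episodes when the MDPs are separated and an accurate initial model is given. Finding that model required rank, reachability and connectivity assumptions. We show that separation alone suffices. With a logarithmic horizon $H$, the regret is $\sqrt K$ times a polynomial in the problem size. We then give an algorithm that is efficient apart from calls to a planner, with regret $(SA)^{O(1+\log M/\log H)}\,\mathrm{poly}(M,H)\sqrt K$ once $H$ exceeds a polylogarithmic threshold. Its regret coefficient and running time are polynomial when, in addition, $H\ge M^{\gamma}$ for any fixed $\gamma>0$. A statistical query lower bound has the same exponent $\log M/\log H$.

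## 1 Introduction

Reinforcement learning (RL) is much harder when part of the state is hidden. A basic case is a hidden variable that stays fixed during an episode, such as the type of a user or the condition of a patient. A latent MDP models this with $M$ MDPs, called contexts, on the same $S$ states and $A$ actions. One context is drawn for each episode of length $H$.

Kwon et al. [1] showed that general LMDPs require a number of episodes exponential in $M$. They therefore studied *separated* LMDPs, in which any two contexts differ by $\delta$ at every state-action pair. Their algorithm infers the context after each episode and has $\sqrt K$ regret, but it must start from a model that is accurate at every context, state and action. To find that model, they assume rank conditions on short tests and histories, a known policy that reaches every state in every context, and connectivity of each MDP.

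Chen et al. [2] later proved that separation alone gives polynomial sample complexity. Their algorithm searches over all models and plays dedicated exploration policies. Converting its guarantee to regret gives the rate $K^{2/3}$. That rate cannot be improved with polynomial coefficients in two neighboring models [3, 4].

**Main Results.** We address the question that these works leave open:

> *Does separation alone allow $\sqrt K$ regret, and at what computational cost?*

- At a logarithmic horizon, separation alone gives $\sqrt K$ regret with a polynomial coefficient (Theorem 3.4(i)). No initial model, rank condition, reachability, connectivity, mixing or minimum context weight is needed.
- Above a polylogarithmic horizon, an explicit algorithm has regret $(SA)^{O(1+\log M/\log H)}\mathrm{poly}(M,H)\sqrt K$. Apart from planning, its running time is polynomial in this coefficient and in $K$ (Theorem 3.4(ii)).
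- Statistical query algorithms need $S^{\Omega(\log M/\log H)}/\epsilon^2$ samples, or $\exp(S^{\Omega(1)})$ queries, to find an $\epsilon$-optimal policy (Theorem 3.1). This is evidence that the exponent is optimal, and that it must multiply $\sqrt K$ rather than appear as a one-time cost.

Both upper bounds hold for every policy class, and the algorithms play only policies from that class.

### 1.1 Related Work

**Latent MDPs.** Early multitask algorithms cluster episodes of length $H\gg SA$ [5]. Regret with contexts revealed in hindsight is studied in [1, 6]. Without separation, the sample complexity is polynomial for each fixed $M$ [7]. Naming a context by its kernel at the end of an episode comes from the initialization step of [1], which uses connectivity to reconcile the names at different states. We never reconcile them.

**Mixture Models.** Existing guarantees for clustering Markov trajectories [8, 9] assume mixing and fixed data-collection policies, under weaker notions of separation. The method of [8] uses trajectories of length $M^{3/2}$ times the mixing time. For Gaussian mixtures, moments of degree $p$ handle separation $M^{O(1/p)}$ [10, 11]. Our tradeoff has the same origin but does not use sum-of-squares programs. Our lower bound adapts planted constraint satisfaction [12], which Sharan et al. [13] combined with codes to show that predicting hidden Markov models is hard.

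**Online Learning.** We use multicalibration [14], its online form [15], and polynomial potentials [16]. Lemma C.3 combines [15] with an expected variational inequality [17]. The RL algorithm uses the online Newton step [18], its confidence sets [19], uncertainty weights against corruption [20], and the $\ell_1$ relaxation of [21]. The new steps are optimism with local labels and a tail bound proportional to the current forecast error (Lemma C.4).

## 2 Preliminaries

### 2.1 Problem Setup: Separated Latent MDPs

Write $x=(s,a)\in\mathcal X$ for a state-action pair and $y=(s',r)\in\mathcal Y$ for a next state and a binary reward. Put $X=SA$ and $Y=2S$.

An LMDP has unknown weights $w_m$, initial distributions $\nu_m$ and kernels $P_m(y|x)$, for $m\in[M]$. Under a history-dependent policy $\pi$, the trajectory $\tau=(x_1,y_1,\dots,x_H,y_H)$ has probability
$$\pi(\tau)\sum_{m}w_m\nu_m(s_1)\prod_{t=1}^HP_m(y_t|x_t),$$
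where $\pi(\tau)$ is the product of the action probabilities. Let $V^\pi$ be the expected total reward. For a policy class $\Pi$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\max_{\pi\in\Pi}V^\pi-V^{\pi_k}\Big).$$
Our only structural assumption is Assumption 1 of [1].

**Assumption 1 ($\delta$-separation).** For some $\delta\in(0,1]$, we have $\|P_m(\cdot|x)-P_{m'}(\cdot|x)\|_1\ge\delta$ for all $x$ and all $m\ne m'$.

The learner knows $M,S,A,H,K$ and $\delta$.

Planning is hard even in a known separated LMDP [2], so, as in [1], we delegate it to an oracle. Our *planning oracle* receives an explicit LMDP on the same states plus an absorbing sink. Its kernels may depend on time, and each context pays a given real number at the end if the sink was avoided. The oracle returns a best policy in $\Pi$.

Running times count real arithmetic operations, including exponentials and logarithms. We treat matrix square roots and convex projections as exact polynomial-time operations.

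### 2.2 Statistical Queries

A *statistical query* (SQ) consists of a policy $\pi$ and a function $\phi$ from trajectories to $[0,1]$. An oracle with *sample size* $n$ may return any $v\ge0$ with $|\sqrt v-\sqrt{\mathbb E^\pi\phi}|\le n^{-1/2}$. Up to constants, this is the accuracy guaranteed by averaging $n$ episodes [22]. An SQ algorithm sees the environment only through such answers. Its computation is unrestricted.

### 2.3 Notation

The failure probability is $\eta$, and $\iota=\log(10MSAHK/(\delta\eta))$. The letters $C,C_0,C_1,C_2$ and $c_0$ denote absolute constants, and $C$ may change between uses. We write $\mathbf 1_y$ for the point mass at $y$, and $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$. The context of episode $k$ is $m_k$. The expectation $\mathbb E_k$ conditions on everything before episode $k$, including $\pi_k$.

## 3 Main Results

### 3.1 Computational Limits under Separation

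**Theorem 3.1 (Lower Bound).** Let $H\ge C\log M$, $M\ge4H^2$, $S\ge H^C$ and $\epsilon\in(0,1]$. Suppose an SQ algorithm finds an $\epsilon/4$-optimal history-dependent policy, with probability at least $2/3$, in every $\frac12$-separated LMDP with horizon $H$, two actions, at most $M$ contexts and at most $S$ states. Then it makes at least $\exp(S^{c_0})$ queries, or its sample size satisfies
$$n\ge S^{\,c_0\log M/\log H}/\epsilon^2 .$$

The proof is in Appendix A. Regret $R\sqrt K$ yields an $\epsilon$-optimal policy from $R^2/\epsilon^2$ episodes. The theorem therefore points to $R=S^{\Omega(\log M/\log H)}$ for efficient algorithms.

### 3.2 The First Step: Local Labels in Hindsight

Suppose the first action sends the agent into one of two closed regions. We may learn to distinguish the contexts within each region and never learn how the two lists correspond. This motivates a weaker form of hindsight.

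**Definition 1 (Local labels).** A *naming* $\sigma$ assigns a permutation $\sigma_x$ of $[M]$ to each $x$. The *local label* of an episode with context $m$ is $(x_H,\sigma_{x_H}(m))$, an element of $\mathcal C=\mathcal X\times[M]$.

Counting transitions by label, as in [1], now fails. The label depends on where the episode ends, so the counts are biased, and the bias changes with the policy. We instead fit the joint probability of a label and a trajectory.

Let $N(\tau)\in\mathbb R^d$, with $d=S+XY$, record the initial state and the number of occurrences of each pair $(x,y)$. Set
$$\alpha=\frac1{K|\mathcal C|(H+1)},\qquad D=(H+1)\log\frac Y\alpha+2,\qquad \beta=CD\sqrt{d\iota},\qquad \rho=|\mathcal C|\sqrt d\,\beta .$$
Let $\Lambda$ be the convex set of vectors $\lambda\in[\log(\alpha/Y),0]^d$ with $\sum_se^{\lambda(s)}\le1$ and $\sum_ye^{\lambda(x,y)}\le1$ for all $x$. For a label $c=(x,i)$, define
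$$\mu_c(\tau;\lambda)=\mathbb 1\{x_H=x\}\,e^{\langle\lambda,N(\tau)\rangle}.$$
The measure $\pi(\tau)\mu_c(\tau;\lambda)$ has mass at most one. To sample from it, run $\pi$ with the probabilities $e^\lambda$, and return nothing if the run hits missing mass or $x_H\ne x$.

For $\boldsymbol\lambda=(\lambda_c)_{c\in\mathcal C}$, define the cost
$$\mathcal L^\pi(\boldsymbol\lambda)=\sum_{c,\tau}\pi(\tau)\,\mu_c(\tau;\lambda_c)\Big(H-\sum_tr_t\Big).$$
This function is convex in $\boldsymbol\lambda$. Its tangent plane is therefore an optimistic estimate, even for trajectories that have never been observed.

**Algorithm 1 (Optimism with local labels).** The input is an error budget $B\ge1$. Start with any $\lambda_{1,c}\in\Lambda$ and $\Sigma_{1,c}=(H+1)^2I$. In episode $k$:

1. Let $\Sigma_k$ be block diagonal with blocks $\Sigma_{k,c}$. Let $\mathcal V_k$ consist of the columns of $\pm\rho\Sigma_k^{-1/2}$. Choose $(\pi_k,v_k)\in\Pi\times\mathcal V_k$ to minimize $\mathcal L^\pi(\boldsymbol\lambda_k)+\langle\nabla\mathcal L^\pi(\boldsymbol\lambda_k),v\rangle$.
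2. Play $\pi_k$. Observe $\tau_k$ and a reported label $\hat c_k\in\mathcal C\cup\{\bot\}$.
3. For each $c$, let $N=N(\tau_k)\mathbb 1\{\hat c_k=c\}$. Let $\tilde N$ be the count vector of a fresh sample from $\pi_k\mu_c(\cdot;\lambda_{k,c})$, or zero if nothing is returned. With $\omega(N)=\min\{1,1/(B\|N\|_{\Sigma_{k,c}^{-1}})\}$, set
$$\Sigma_{k+1,c}=\Sigma_{k,c}+\omega(\tilde N)\tilde N\tilde N^\top+\omega(N)NN^\top,\qquad g_{k,c}=\omega(\tilde N)\tilde N-\omega(N)N .$$
4. Let $\lambda_{k+1,c}$ be the projection of $\lambda_{k,c}-D\Sigma_{k+1,c}^{-1}g_{k,c}$ onto $\Lambda$ in the norm $\|\cdot\|_{\Sigma_{k+1,c}}$.

**Theorem 3.2.** In any LMDP, the following holds with probability at least $1-\eta$. If the reported labels agree with some naming in all but $B$ episodes, then Algorithm 1 has
$$\mathrm{Regret}(K)\le CH^2M^2S^6A^4\iota^3\,(\sqrt K+B).$$
Each episode takes polynomial time and $2|\mathcal C|d$ planning calls on instances of polynomial size.

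The proof is in Appendix B. It does not use separation. The naming and the errors may depend on the whole run.

### 3.3 Inferring Local Labels

We obtain labels by forecasting $P_{m_k}(\cdot|x_H)$ and clustering the forecasts. Put $\delta_0=\delta/15$. All distances between forecasts are in $\ell_1$.

**Algorithm 2 (Online clustering with integer threshold $n$).** For each $x$, keep a list of centers and a buffer, both initially empty. On input $(x,q)$:

1. If a center is within $6\delta_0$ of $q$, return the index of the first such center as the *code*.
2. Otherwise return $\bot$ and add $q$ to the buffer. If at least $n$ buffered points are now within $2\delta_0$ of $q$, delete these points and make $q$ a center.

To get accurate forecasts efficiently, we split the episode into blocks. Each block receives a *tag* that identifies the context in most episodes, and produces a tag with half the error bound. The parameters are
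$$H_0=C_0\iota^7\delta^{-6},\qquad \kappa=\sqrt{H/H_0},\qquad p=\text{the least even integer with }\kappa^p\ge MH^2,$$
$$n_{\rm tag}=(C_1\iota H^2XM/\delta)^3,\qquad \xi=C_2\iota(2dH)^p\sqrt{n_{\rm tag}/K}.$$
If $\xi>1/2$, we always report $\bot$. Otherwise we use $J=\lfloor\log_2(1/\xi)\rfloor$ consecutive blocks of length $W=\lfloor(H-1)/J\rfloor$.

**Algorithm 3 (Inference of local labels).** Each time step has its own table, forecaster and clustering, which persist across episodes. In each episode, start with a constant tag $z^0$. For $j=0,\dots,J-1$, process block $j+1$ as follows.

1. At step $t$, let $\bar Q_t$ be the empirical distribution of $y_t$ over earlier episodes with the same $(z^j,x_t)$. Use the uniform distribution if there are none.
2. Produce a forecast $Q_t$ by Lemma C.3, with the tests (6) and (7) of Appendix C.5.
3. Feed $(x_t,Q_t)$ to Algorithm 2 with threshold $\lceil2^{-j}K/(16WXM)\rceil$.
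4. After the block, draw three independent uniform steps from it. The tag $z^{j+1}$ lists $(t,x_t,\text{code})$ for these steps.

At step $H$, form $\bar Q_H$ from $(z^J,x_H)$ as in step 1. Feed $(x_H,\bar Q_H)$ to Algorithm 2 with threshold $\lceil C\iota\xi K/\delta\rceil$. Report $(x_H,i)$ if the code is $i\le M$, and $\bot$ otherwise.

The tests in step 2 keep $Q_t$ close to $\bar Q_t$ on average. They also make its residual uncorrelated with monomials of degree $p-1$ in the earlier residuals. As a result, forecast errors rarely cluster in one episode, and a vote among three steps corrects most of them.

**Theorem 3.3.** Let Assumption 1 hold, and let the policies be chosen adaptively in any way. In each case below, with probability at least $1-\eta$, the reported labels agree with some naming in all but $B$ episodes.

(i) If $H\ge C\delta^{-2}\log(2MK/(\delta\eta))$, a procedure with unrestricted computation achieves $B=CM^2S^3A^2\iota/\delta^2$.

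(ii) If $H\ge4H_0$, Algorithm 3 achieves $B=C\iota XM\xi K/\delta\le(SAH)^{O(p)}\sqrt K$. It takes time $(SAH)^{O(p)}K^2$ and uses no oracle.

The proof is in Appendix C.

### 3.4 Regret without Initialization

Feeding these labels to Algorithm 1, with failure probability $\eta/2$ for each part, gives the main theorem.

**Theorem 3.4.** Let Assumption 1 hold and let $\Pi$ be any policy class. Each bound below holds with probability at least $1-\eta$.

(i) If $H\ge C\delta^{-2}\log(2MK/(\delta\eta))$, there is an algorithm with
$$\mathrm{Regret}(K)\le\mathrm{poly}(M,S,A,H,\iota)\,(\sqrt K+\delta^{-2}).$$

(ii) If $H\ge4H_0$, Algorithms 1 and 3 together have
$$\mathrm{Regret}(K)\le(SAH)^{O(p)}\sqrt K .$$
They take time $(SAH)^{O(p)}\mathrm{poly}(K)$ and make polynomially many planning calls. If $H\ge H_0^2$, the factor $(SAH)^{O(p)}$ is at most $(SA)^{O(1+\log M/\log H)}\mathrm{poly}(M,H)$.

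In (ii), powers of $M$, $\iota$ and $1/\delta$ are absorbed because $M\le H^p$ and $\iota/\delta\le H$. For the last claim, $H\ge H_0^2$ gives $\kappa\ge H^{1/4}$. Hence $p\le10+4\log M/\log H$ and $H^p\le M^4H^{10}$.

The horizon must grow with $\log K$, as it does in [1]. Polynomial sample complexity at accuracy $\epsilon$ requires $H\gtrsim\delta^{-2}\log(M/\epsilon)$ [2].

## 4 Conclusion and Future Work

Separation alone gives $\sqrt K$ regret in LMDPs. A logarithmic horizon suffices statistically. Above a polylogarithmic threshold, any fixed power of $M$ suffices for efficient learning.

Three limitations remain. Our polynomial factors are much larger than those of [1] with an initial model. Our planner is exact and is called on auxiliary LMDPs with polynomially many contexts, which need not be separated. Finally, Theorem 3.1 covers only SQ algorithms and is not a reduction from a standard hardness assumption.

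**Open Question 1.** Does separation alone allow the regret $\mathrm{poly}(H,\iota)\,S\sqrt{MAK}$ that is achievable when contexts are revealed?

## Appendix A. Lower Bound (Theorem 3.1)

**Construction.** Let $q$ be a power of two with $H^2\le q<2H^2$. Put $l=\lfloor\log(M-1)/\log q\rfloor\ge1$ and $L=\lfloor S/q^2\rfloor$. For large $C$, we have $L\ge\max(q^{32},\sqrt S)$ and $2l(H+1)<q$. Choose disjoint sets $I_1,\dots,I_{H+1}\subset\mathbb F_q\setminus\{0\}$ of size $2l$. The states of layer $t$ are the triples $(i,j,v)\in I_t\times[L]\times\mathbb F_q$.

An instance is indexed by a key $z\in\mathbb F_q^L$. It has one *planted* context for each polynomial $f$ of degree less than $l$, with weight $\epsilon/q^l$. It also has a *background* context of weight $1-\epsilon$.

The process starts in layer 1 and moves through the layers cyclically, whatever the actions are. On entering a layer, $i$ and $j$ are uniform. In context $f$, we set $v=f(i)+z_j$ with probability $1/2$ and draw $v$ uniformly otherwise. In the background, $v$ is uniform.

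Rewards are zero outside layer $H$. There, action $a\in\{0,1\}$ earns $\mathbb 1\{a=\mathrm{Tr}\,u\}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Here $u=f(0)$ in context $f$, and $u$ is uniform in the background.

Distinct polynomials differ on at least half of each $I_t$, so planted contexts are $\frac12$-separated. Each is at distance at least $1-1/q$ from the background.

Given $z$, a policy can choose the polynomial that agrees with the most observed states. The true polynomial agrees at each step with probability at least $1/4$ more than any other. By Hoeffding's inequality, the choice is wrong with probability at most $Me^{-H/32}\le0.1$. The optimal value is therefore at least $\frac12+0.4\epsilon$.

**Correlations.** A trajectory is a function of $(u,s_1,\dots,s_{H+1})$ and the policy's randomness. Let $D_0$ be the uniform law of this tuple. Its true law has density $1+\epsilon F_z$ with respect to $D_0$. With $\chi=(-1)^{\mathrm{Tr}}$, Fourier expansion gives
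$$F_z=\sum_{b}2^{-|b|}\,\chi\Big(b_0u+\sum_{t\ge1}b_t(v_t+z_{j_t})\Big).$$
The sum is over the nonzero $b\in\mathbb F_q^{H+2}$ orthogonal to every vector $(f(0),f(i_1),\dots,f(i_{H+1}))$. Here $|b|$ counts the nonzero $b_t$ with $t\ge1$. Any $l$ evaluations of $f$ are independent, so $|b|\ge l$.

By Hoeffding's inequality for random keys, there is a set $\mathcal Z$ of $\lfloor e^{\sqrt L/8}\rfloor$ keys such that $|\mathbb E_j\chi(a(z_j+z'_j))|\le L^{-1/4}$ for all distinct $z,z'\in\mathcal Z$ and all $a\in\mathbb F_q\setminus\{0\}$. Orthogonality of characters in $L^2(D_0)$ then gives
$$\|F_z\|^2\le q^{H+2},\qquad|\langle F_z,F_{z'}\rangle|\le q\sum_{r\ge l}\big((H+1)qL^{-1/4}\big)^r\le L^{-l/8}.$$

**Queries.** Let $\zeta=2L^{-l/16}$. For a function $\phi$ of the tuple, let $T$ be the set of keys with $|\langle F_z,\phi\rangle|>\zeta\|\phi\|$. Cauchy–Schwarz, applied to a signed sum of these $F_z$, gives
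$$\zeta^2|T|^2\le|T|q^{H+2}+|T|^2L^{-l/8}.$$
Hence $|T|\le q^{H+2}L^{l/8}\le e^{\sqrt L/16}$.

After averaging over the policy's randomness, each query is a function $\phi$ of the tuple with values in $[0,1]$. Thus $\|\phi\|^2\le\mathbb E_{D_0}\phi$. If $n\le(\epsilon\zeta)^{-2}$, the answer $\mathbb E_{D_0}\phi$ is valid for every key outside $T$.

Give this answer whenever it is valid, and treat the value of the output policy as one more query. That value is $\frac12$ under $D_0$. Fix the algorithm's randomness and suppose it makes at most $e^{\sqrt L/32}$ queries. For at least half of the keys, all these answers are valid and the output has value at most $\frac12+\epsilon\zeta$. Such a policy is not $\epsilon/4$-optimal. The theorem follows since $L\ge\sqrt S$ and $l=\Omega(\log M/\log H)$. ∎

## Appendix B. Analysis with Local Labels (Theorem 3.2)

For a label $c=(x,i)$ and a context $m$, put
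$$\mu_c^m(\tau)=\mathbb 1\{x_H=x\}\,w_m\nu_m(s_1)\prod_tP_m(y_t|x_t).$$
Define $\lambda^m\in\Lambda$ by
$$e^{\lambda^m(s)}=(1-\alpha)w_m\nu_m(s)+\alpha/S,\qquad e^{\lambda^m(x,y)}=(1-\alpha)P_m(y|x)+\alpha/Y .$$
Replacing the $H+1$ factors one at a time shows that, for every $\pi$,
$$\sum_\tau\pi(\tau)\,|\mu_c(\tau;\lambda^m)-\mu_c^m(\tau)|\le2\alpha(H+1)=\frac2{K|\mathcal C|}.\tag{1}$$
Given a naming, let $m(c)=\sigma_x^{-1}(i)$.

Since $\|N\|_2\le H+1$, we have $\|N\|_{\Sigma_{k,c}^{-1}}\le1$ and $\Sigma_{k+1,c}\preceq3\Sigma_{k,c}$. Also,
$$\sum_k\mathrm{tr}\big(\Sigma_{k+1,c}^{-1}(\Sigma_{k+1,c}-\Sigma_{k,c})\big)\le\log\frac{\det\Sigma_{K+1,c}}{\det\Sigma_{1,c}}\le d\iota.\tag{2}$$

### B.1 Confidence Sets

**Lemma B.1.** With probability at least $1-\eta/2$, every naming with at most $B$ label errors satisfies $\|\lambda_{k,c}-\lambda^{m(c)}\|_{\Sigma_{k,c}}\le\beta$ for all $k$ and $c$.

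*Proof.* Fix $c=(x,i)$ and $m$, and drop the index $c$. Let $\Phi_k=\|\lambda_k-\lambda^m\|^2_{\Sigma_k}$. For a count vector $N$, put
$$u=\langle\lambda_k-\lambda^m,N\rangle,\qquad G^\pm(N)=\omega(N)(u^2\pm2Du).$$
Then $|u|\le D-2$ and $|G^\pm|\le3D\omega|u|\le3D^2$. Projection does not increase the distance to $\lambda^m$, so
$$\Phi_{k+1}-\Phi_k\le G^-(\tilde N)+G^+(N)+D^2\|g_k\|^2_{\Sigma_{k+1}^{-1}}.\tag{3}$$
By (2), the last terms sum to at most $2D^2d\iota$.

Let $N^\circ=N(\tau_k)\mathbb 1\{x_H=x,\ m_k=m\}$ and $\Gamma_k=G^-(\tilde N)+G^+(N^\circ)$. Write $\mu=\mu_c(\cdot;\lambda^m)$. The simulated sample has law $\pi_k\mu e^u$. First suppose that $N^\circ$ is drawn from $\pi_k\mu$, and put
$$v=\sum_\tau\pi_k\,\mu\,\omega\,(e^u+1)u^2 .$$
We have $(e^u+1)u^2\le(2+|u|)\,u(e^u-1)\le Du(e^u-1)$. Therefore
$$\mathbb E_k\Gamma_k=v-2D\sum_\tau\pi_k\,\mu\,\omega\,u(e^u-1)\le-v,\qquad\mathbb E_k\Gamma_k^2\le18D^2v .$$
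Since $e^a\le1+a+a^2$ for $|a|\le1$, it follows that $\mathbb E_k\exp(\Gamma_k/(18D^2))\le1$. By (1), under the actual law this expectation is at most $1+2/K$. Ville's inequality and a union bound over $(c,m)$ give $\sum_{j\le k}\Gamma_j\le CD^2\iota$ for all $k,c,m$, with the stated probability.

Now take $m=m(c)$. Then $N=N^\circ$ except in at most $B$ episodes. In each exception, $G^+$ changes by at most $3D\omega|u|\le3D\sqrt{\Phi_k}/B$. Summing (3) and using $\Phi_1\le dD^2$ gives
$$\max_k\Phi_k\le CD^2d\iota+3D\max_k\sqrt{\Phi_k},$$
which proves the lemma. ∎

### B.2 Regret

Let $\boldsymbol\lambda^*=(\lambda^{m(c)})_c$. By (1), $|\mathcal L^\pi(\boldsymbol\lambda^*)-(H-V^\pi)|\le2H/K$ for all $\pi$.

Lemma B.1 gives $\|\Sigma_k^{1/2}(\boldsymbol\lambda^*-\boldsymbol\lambda_k)\|_1\le\rho$. So $\boldsymbol\lambda^*-\boldsymbol\lambda_k$ lies in the convex hull of $\mathcal V_k$. By convexity, the minimum in step 1 is at most $\mathcal L^\pi(\boldsymbol\lambda^*)$ for every $\pi\in\Pi$. The regret of episode $k$ is therefore at most
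$$4H/K+\mathcal L^{\pi_k}(\boldsymbol\lambda^*)-\mathcal L^{\pi_k}(\boldsymbol\lambda_k)-\langle\nabla\mathcal L^{\pi_k}(\boldsymbol\lambda_k),v_k\rangle .$$
For the difference of costs, use $1-e^u\le\min\{1,\beta\|N\|_{\Sigma_{k,c}^{-1}}\}$ and (1). For the gradient term, use $|\langle v_{k,c},N\rangle|\le\rho\|N\|_{\Sigma_{k,c}^{-1}}$. The regret of the episode is then at most
$$\frac{6H}K+H\rho\sum_c\mathbb E_k\Big[\|N^\circ\|_{\Sigma_{k,c}^{-1}}+\|\tilde N\|_{\Sigma_{k,c}^{-1}}\Big],$$
where each expectation is computed for a fixed pair $(c,m)$ and evaluated at $m=m(c)$.

Apply Azuma's inequality to every pair $(c,m)$. With probability at least $1-\eta/2$, removing $\mathbb E_k$ from the sum over $k$ costs at most $C\sqrt{K\iota}$ per label. Replacing $N^\circ$ by $N$ costs at most $B$ per label.

Let $a_1,\dots,a_{2K}$ be the norms that remain for one label. By (2) and $\Sigma_{k+1,c}\preceq3\Sigma_{k,c}$, we have $\sum_j\min(a_j^2,a_j/B)\le3d\iota$. Hence $\sum_ja_j\le\sqrt{6Kd\iota}+3d\iota B$. The total regret is at most $CH\rho|\mathcal C|d\iota(\sqrt K+B)$, which gives the stated bound.

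### B.3 Planning

For fixed $v$, step 1 minimizes
$$\sum_{c,\tau}\pi(\tau)\,\mu_c(\tau;\lambda_{k,c})\Big(\sum_t\mathbb 1\{r_t=0\}\Big)\big(1+\langle v_c,N(\tau)\rangle\big).$$
Expand $N(\tau)$ into indicators of single steps. This gives $O(|\mathcal C|dH^2)$ terms. Each is a constant times a product of time-dependent kernels of mass at most one. Make each term a context of equal weight, send its missing mass to the sink, and let it pay minus its constant. One planning call then minimizes the objective. ∎

## Appendix C. Analysis of Label Inference (Theorem 3.3)

Within an episode with context $m$, write $P_t=P_m(\cdot|x_t)$. A forecast for step $t$ is *good* if it is within $\delta_0$ of $P_t$, and *bad* otherwise.

### C.1 Online Clustering

**Lemma C.1.** Suppose Algorithm 2 receives $F$ bad inputs. Then:

(a) At most $XMn$ good inputs receive $\bot$.

(b) At most $XM+F/n$ centers are created.

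(c) Good inputs with the same $x$ and the same code, other than $\bot$, have the same context.

(d) If $F<n$, the pairs $(x,\text{code})$ agree with some naming on all but $F+XMn$ inputs.

*Proof.* Good inputs with the same $(x,m)$ are within $2\delta_0$ of each other. Once one is deleted, all are within $4\delta_0$ of a center. If none has been deleted, the $n$-th to receive $\bot$ creates a center and is deleted. This proves (a).

Each center deletes at least $n$ inputs that received $\bot$, which gives (b). Part (c) holds because $14\delta_0<\delta$.

If $F<n$, every center deletes a good input, so it lies within $3\delta_0$ of some $P_m(\cdot|x)$. Centers at the same $x$ are more than $6\delta_0$ apart, so they belong to distinct contexts. A good input can receive only the center of its own context, since $10\delta_0<\delta$. Extend this correspondence to a permutation and apply (a). ∎

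### C.2 Proof of Theorem 3.3(i)

Let $\gamma=1/(K(H+2))$. In each probability vector of an LMDP, round the entries up to multiples of $\gamma$ divided by the vector's length, and normalize. This produces a finite class $\Theta$ with $\log|\Theta|\le CMS^2A\iota$. The rounded true model gives every record of $K$ episodes at least $1/e$ of its true likelihood.

For each successive observation $o_i$, let $R_i$ be its true law given the observed past. Let $Q_i$ be the Bayes forecast under the uniform prior on $\Theta$. Then $\prod_iQ_i(o_i)/R_i(o_i)\ge1/(e|\Theta|)$. Put
$$h_i=1-\sum_o\sqrt{Q_i(o)R_i(o)}\ge\|Q_i-R_i\|_1^2/8 .$$
The product of the factors $\sqrt{Q_i(o_i)/R_i(o_i)}/(1-h_i)$ has mean one. By Markov's inequality, $\sum_ih_i\le CMS^2A\iota$ with probability at least $1-\eta/2$. On this event, $Q$ and $R$ differ by more than $\delta_0/2$ at step $H$ in at most $CMS^2A\iota/\delta^2$ episodes.

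Next fix an episode. Let $u_m$ be the joint probability of context $m$ and the history before $y_H$. The expected posterior mass of the wrong contexts is
$$\sum_{\text{histories}}\ \sum_{m\ne m'}\frac{u_mu_{m'}}{\sum_ju_j}\le\sum_{m\ne m'}\ \sum_{\text{histories}}\sqrt{u_mu_{m'}}\le M(1-\delta^2/8)^{H-1}.$$
The last inequality sums out one step at a time and uses Assumption 1. The distance $\|R-P_H\|_1$ is at most twice this posterior mass. By Markov's inequality and the condition on $H$, with probability at least $1-\eta/2$ it is at most $\delta_0/2$ in all $K$ episodes.

Thus at most $CMS^2A\iota/\delta^2$ forecasts at step $H$ are bad. Feed these forecasts to Algorithm 2 with a threshold just above this bound, and apply Lemma C.1(d). ∎

### C.3 Two Forecasters

From now on, "with high probability" means failure probability at most $\eta/(CMH)$. We use $O(MH)$ such events. Write $\hat{\mathbb E}$ for the average over the $K$ realized episodes.

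**Lemma C.2 (Tables).** Fix a step $t$, and let each episode have a tag that is determined before $y_t$. With high probability the following holds. If at most $n_{\rm tag}$ tags occur, and some function $\varphi$ of the tag equals the context in all but $bK$ episodes, then
$$\hat{\mathbb E}\|\bar Q_t-P_t\|_1\le C\iota b+C\sqrt{n_{\rm tag}XY\iota/K}.$$

*Proof.* Number the cells $(z,x)$ in order of first appearance. Apply Azuma's inequality, with a union bound over cells, visit counts and vectors in $\{\pm1\}^{Y}$. After $n\ge1$ visits to a cell, its empirical distribution is within $C\sqrt{Y\iota/n}$ of the average of $P_t$ over those visits. Over the whole run, these deviations and the first visits contribute at most $C\sqrt{n_{\rm tag}XY\iota K}$.

That average is within $2f/n$ of $P_{\varphi(z)}(\cdot|x)$, where $f$ counts the errors of $\varphi$ among the $n$ visits. So each error contributes at most $2$ in its own episode and $2\sum_{n\le K}1/n$ in later ones. ∎

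**Lemma C.3 (Calibration).** Let $\mathcal G$ be a finite family of tests. In each episode, before $y_t$ is drawn, each test is given as a map $g$ from distributions on $\mathcal Y$ to $[-1,1]^Y$. There is a randomized forecaster such that, with high probability,
$$\max_{g\in\mathcal G}\big|\hat{\mathbb E}\langle g(Q_t),\mathbf 1_{y_t}-Q_t\rangle\big|\le C\sqrt{(\log|\mathcal G|+\iota)/K}.$$
It evaluates each test $O(YK)$ times per episode.

*Proof.* Run exponential weights over $\pm\mathcal G$ with payoffs $\langle g(Q_t),\mathbf 1_{y_t}-Q_t\rangle\in[-2,2]$. Its regret is $O(\sqrt{K\log(2|\mathcal G|)})$ [16].

Let $G$ be the current weighted average of the tests. Take $T=2YK$ projected steps $q^{i+1}=\mathrm{Proj}(q^i+\sqrt{2/(TY)}\,G(q^i))$ on the simplex. Telescoping $\|q^i-\mathbf 1_y\|_2^2$ gives
$$\frac1T\sum_i\langle G(q^i),\mathbf 1_y-q^i\rangle\le K^{-1/2}\quad\text{for every }y.$$
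Output a uniformly random iterate. The expected payoff of $G$ is then at most $K^{-1/2}$. Azuma's inequality and the regret bound finish the proof. ∎

### C.4 A Tail Bound Proportional to the Forecast Error

A bound on the $p$-th moment gives only a tail probability of about $\kappa^{-p}$. The next lemma multiplies this probability by the forecast error. This is why the degree $p$ need not grow as the error shrinks.

**Lemma C.4.** Let $(\mathcal F_t)_{t\le W}$ be a filtration, with $y_1,\dots,y_{t-1}$ being $\mathcal F_t$-measurable. Let the distributions $P_t,Q_t$ and the vector $f_t\in[-1,1]^Y$ be $\mathcal F_t$-measurable, and let $y_t\sim P_t$ given $\mathcal F_t$. Put
$$D_t=\langle f_t,\mathbf 1_{y_t}-Q_t\rangle,\qquad Z_t=\sum_{i\le t}D_i,\qquad\mathcal E=\sum_t\mathbb E\|Q_t-P_t\|_1 .$$
Let $p\ge2$ be even and $\theta\ge10p\sqrt W$. Suppose that $\sum_t|\mathbb E Z_{t-1}^{p-1}D_t|\le\xi$ and $2e^{-\theta^2/(32W)}\le\xi$. Then, for every $\kappa\ge1$,
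$$\Pr(|Z_W|\ge2\kappa\theta)\le22\,p\,\kappa^{-p}(\xi+\mathcal E).$$

*Proof.* We have $|D_t|\le2$ and $|\mathbb E[D_t|\mathcal F_t]|\le\|Q_t-P_t\|_1$. Apply the Azuma–Hoeffding inequality to the martingale part of $Z_t$, and Markov's inequality to its drift. This gives
$$\Pr(|Z_t|\ge\theta/2)\le\xi+4\mathcal E/\theta\le\xi+\mathcal E.\tag{4}$$

Define $\psi(z)=\int_0^{|z|}(v^{p-1}-\theta^{p-1})_+\,dv$. Then $|\psi'(z)-z^{p-1}|\le\theta^{p-1}$, so
$$\mathbb E\,\psi'(Z_{t-1})D_t\le|\mathbb EZ_{t-1}^{p-1}D_t|+\theta^{p-1}\mathbb E\|Q_t-P_t\|_1 .$$
For $r=\theta/|z|\le1/2$,
$$p\psi(z)/z^p=1-pr^{p-1}+(p-1)r^p\ge1-(p+1)2^{-p}\ge1/4 .\tag{5}$$
Hence $z^p\le4p\psi(z)+(2\theta)^p$ for all $z$.

Consider the first-order Taylor remainder of $\psi$ at $z$, for a step of size at most 2. It vanishes if $|z|<\theta/2$. Otherwise $|z|\ge2p$, and the remainder is at most
$$2p(|z|+2)^{p-2}\le8ep\,z^p/\theta^2\le\big(\psi(z)+(2\theta)^p\big)/W .$$
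Together with (4), this gives
$$\mathbb E\psi(Z_t)\le\Big(1+\frac1W\Big)\mathbb E\psi(Z_{t-1})+\mathbb E\,\psi'(Z_{t-1})D_t+\frac{(2\theta)^p}W(\xi+\mathcal E).$$
Iterating, $\mathbb E\psi(Z_W)\le2e(2\theta)^p(\xi+\mathcal E)$. Markov's inequality and (5) complete the proof. ∎

### C.5 Proof of Theorem 3.3(ii)

If $\xi>1/2$, then $B\ge K$ and there is nothing to prove. Assume $\xi\le1/2$. Then $J\le\iota$, $p\le5\iota$, and
$$W\ge H/(2\iota)=C_0\kappa^2\iota^6/(2\delta^6).$$
The constants $C$ below do not depend on $C_0,C_1,C_2$, which are chosen large.

**The tests.** Number the steps of a block $1,\dots,W$. For a distribution $q$ on $\mathcal Y$, define $\ell(q)\in[0,1]^Y$ by
$$\ell(q)(y)=\frac{\log(1+Yq(y))}{\log(1+Y)}.$$
At step $t$, define $XY+1$ basic tests:
$$v_0(q)=\ell(q),\qquad v_{(x,y)}(q)=\mathbb 1\{x_t=x\}\mathbf 1_y .$$
Start from $U_0=0$ and set $U_t(i)=U_{t-1}(i)+\langle v_i(Q_t),\mathbf 1_{y_t}-Q_t\rangle$. Then $|U_t(i)|\le W$. The forecaster at step $t$ uses the tests
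$$q\mapsto\mathrm{sgn}(q-\bar Q_t),\tag{6}$$
$$q\mapsto W^{-(p-1)}\,U_{t-1}(i_1)\cdots U_{t-1}(i_{p-1})\,v_{i_p}(q)\quad\text{for all }i_1,\dots,i_p.\tag{7}$$
There are at most $d^p+1$ tests, which gives the stated running time. By Lemma C.3, each has calibration error at most $C\iota/\sqrt K$.

**The invariant.** We prove the following by induction on $j\le J$.

> At most $n_{\rm tag}$ values of $z^j$ occur, and some function of $z^j$ equals the context in all but $2^{-j}K$ episodes.

This is trivial for $j=0$. Assume it for some $j<J$, put $b=2^{-j}\ge\xi$, and consider block $j+1$.

Let $\bar{\mathbb E}=\frac1K\sum_k\mathbb E_k$. For a fixed realized run, this is the expectation under a probability law $\bar{\mathbb P}$: choose $k$ uniformly and rerun episode $k$ from its realized past. Let $\mathcal F_t$ contain $k$, the context, and everything generated in the episode before $y_t$. Under $\bar{\mathbb P}$, we have $y_t\sim P_t$ given $\mathcal F_t$.

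For a per-episode quantity bounded by $a$, Azuma's inequality shows that $\hat{\mathbb E}$ and $\bar{\mathbb E}$ differ by at most $Ca\sqrt{\iota/K}$ with high probability. These events, and those of Lemmas C.2 and C.3, do not depend on the induction hypothesis. We work on their intersection.

**Step 1: the average error is small.** Lemma C.2 gives $\hat{\mathbb E}\|\bar Q_t-P_t\|_1\le C\iota b$. With $g=\mathrm{sgn}(Q_t-\bar Q_t)$,
$$\|Q_t-\bar Q_t\|_1\le\langle g,Q_t-\mathbf 1_{y_t}\rangle+\langle g,\mathbf 1_{y_t}-P_t\rangle+\|P_t-\bar Q_t\|_1 .$$
Test (6) bounds the average of the first term, and Azuma's inequality bounds that of the second. So $\varepsilon_t=\|Q_t-P_t\|_1$ satisfies
$$\hat{\mathbb E}\varepsilon_t\le C\iota b,\qquad\bar{\mathbb E}\varepsilon_t\le C\iota b.\tag{8}$$

**Step 2: errors rarely cluster in one episode.** For each fixed $m'\in[M]$, let
$$D_t^{m'}=\langle\ell(P_{m'}(\cdot|x_t))-\ell(Q_t),\mathbf 1_{y_t}-Q_t\rangle,\qquad Z_t^{m'}=\sum_{i\le t}D_i^{m'}.$$
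Then $Z_t^{m'}$ is a fixed linear function of $U_t$ with coefficients in $[-1,1]$. Expanding the power and using the tests (7),
$$\sum_t\big|\bar{\mathbb E}(Z_{t-1}^{m'})^{p-1}D_t^{m'}\big|\le C\iota(2dW)^p/\sqrt K\le\xi .$$
Apply Lemma C.4 with $\theta=50\iota\sqrt W$ and $\mathcal E\le C\iota Wb$. Since $\kappa^p\ge MH^2$,
$$\bar{\mathbb P}\Big(\max_{m'}|Z_W^{m'}|\ge2\kappa\theta\Big)\le Cp\iota MW\kappa^{-p}b\le C\iota^2b/H\le b/16 .$$

For the true context $m$, the conditional mean of $D_t^m$ is
$$\langle\ell(P_t)-\ell(Q_t),P_t-Q_t\rangle\ge\frac{\varepsilon_t^2}{2\log(1+Y)}\ge\frac{\varepsilon_t^2}{2\iota}.$$
To see this, apply $(a-a')\log(a/a')\ge2(a-a')^2/(a+a')$ to $a=P_t(y)+1/Y$ and $a'=Q_t(y)+1/Y$, and then use Cauchy–Schwarz.

The martingale part of $Z_W^m$ is below $-\theta/4$ with probability at most $e^{-\theta^2/(32W)}\le b/16$. So, outside an event of $\bar{\mathbb P}$-probability at most $b/8$,
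$$\sum_t\varepsilon_t^2\le5\iota\kappa\theta .\tag{9}$$

**Step 3: voting.** Let $\vartheta$ be the fraction of steps in the block at which $Q_t$ is bad. By (8), $\bar{\mathbb E}\vartheta\le C\iota b/\delta$. When (9) holds,
$$\vartheta\le\frac{5\iota\kappa\theta}{\delta_0^2W}\le\frac{C\kappa\iota^2}{\delta^2\sqrt W}.$$
Given the episode and its forecasts, at least two of the three sampled steps are bad with probability at most $3\vartheta^2$. Under $\bar{\mathbb P}$, this event therefore has probability at most
$$\frac b8+\frac{C\kappa\iota^3}{\delta^3\sqrt W}\,b\le\frac b4 .$$
By Azuma's inequality, it occurs in at most $3bK/8$ of the realized episodes.

The clustering threshold is $n=\lceil bK/(16WXM)\rceil$, and $bK\ge\xi K\ge16WXM$. By Lemma C.1(a), a good forecast in this block receives $\bot$ in at most $WXMn\le bK/8$ episodes.

In every other episode, at least two entries of $z^{j+1}$ come from good forecasts that received a center. By Lemma C.1(c), each center can be assigned one context so that both entries name the true context. Majority vote is then correct in all but $bK/2$ episodes.

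By (8) and Lemma C.1(b), each step creates at most $XM+C\iota bK/(\delta n)\le C\iota WXM/\delta$ centers. Hence at most $(C\iota W^2XM/\delta)^3\le n_{\rm tag}$ tags occur. This proves the invariant for $j+1$.

**The reported label.** Since $2^{-J}\le2\xi$, Lemma C.2 gives $\hat{\mathbb E}\|\bar Q_H-P_H\|_1\le C\iota\xi$. So at most $C\iota\xi K/\delta$ forecasts at step $H$ are bad. This is below the final clustering threshold when its constant is large enough. By Lemma C.1(d), the reported labels agree with some naming in all but $C\iota XM\xi K/\delta$ episodes. ∎
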